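# Pulsed Admission Control in Traffic Shaping Games for Network Slicing

Claude

*Autonomous unpublished manuscript*

*Abstract*—Share Constrained Proportionally Fair (SCPF) slicing spreads each slice's share of a wireless network equally over the slice's current customers. Slices that use admission control to maximize their carried loads under mean delay targets then play a traffic shaping game. This game has been studied with admission probabilities that are constant in time. We ask what happens when they may vary. We keep the original high load model, with $B$ homogeneous base stations, and let slices follow independent stationary policies. Against constant policies, a constant response is optimal if the slice's share is at least $\tan^2(\theta/2)$, where $\theta$ is the angle between the others' share weighted relative load and the uniform load. This threshold is exact for saturated slices that load every station and have generic deterministic sojourn times. Every equilibrium gives each slice at least $2/(1+\sqrt B)$ times its load under static slicing. Our main result is that every slice can be driven down to this guarantee. For small shares and large $B$, we construct networks of slices with identical mobility in which constant policies lose nothing, yet every equilibrium of the time-varying game gives every slice only a fraction $(2+o(1))/\sqrt B$ of its static slicing load. The order $1/\sqrt B$ already occurs with two equal slices. Dividing shares by mean populations, in place of current ones, removes the incentive to vary admissions.

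## I. Introduction

Tenants of a shared wireless infrastructure want two things from the rule that divides it. They want to use capacity that others leave idle, and they want to manage their own customers. Static slicing (SS), which reserves a fixed fraction of every base station for each slice, offers only the second. SCPF is designed to offer both. A slice with share $s$ and $n$ customers gives each customer weight $s/n$, and base stations serve customers in proportion to their weights.

Zheng, Caballero, de Veciana, Baek and Banchs [1] studied what happens when SCPF slices run their own admission control. Each slice picks an admission probability at every base station, so as to carry the largest load compatible with a mean delay target. They showed that this game has an equilibrium and characterized it in saturated networks. When mobility allows uniform loads, every slice does at least as well as under SS.

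Those probabilities are constant in time, but nothing obliges a tenant to keep them constant. Under SS there is no reason to vary them, since bursts only add congestion. Under SCPF there is a reason, because a customer's weight rises when the rest of its slice leaves. A slice that admits customers in pulses may arrange for some of them to reach a congested cell just when it has few customers elsewhere. This paper determines when such timing pays, and how much it can cost when all slices are free to use it.

*Related work.* The closest work is [1], whose model we use. In the slicing games of [2], tenants choose their customers' weights, and this freedom lets each of them match SS. SCPF fixes the weights, so that guarantee does not apply. Rate guarantees and admission control are added to such games in [3], [4], and elastic traffic is treated in [5]. To our knowledge, the timing of admissions has not been studied as a strategic variable under SCPF.

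Several of our tools come from other areas. Time-varying infinite server networks are analyzed in [6]. Our existence proof follows the approach used for constrained games with independent state processes [7]. Testing a steady policy against sinusoids is the classical frequency test of periodic control [8], and a similar Fourier criterion predicts clustering of soft particles [9]. Sütő [10] proved that certain one-dimensional pair potentials have ground states made of equally spaced stacks of particles. The comparison with a triangular kernel in our Lemma 3 comes from that setting. Here, however, the kernel is generated by the players themselves, and the main task is to rule out every equilibrium with mild congestion.

*Contributions of this paper.* All results concern the high load model, with independent policies unless stated otherwise. First, we show that a saturated equilibrium in constant policies never loses to SS on share weighted average. Second, we give an angle condition under which such an equilibrium survives time-varying deviations. The condition is also necessary when slices load all stations and have generic deterministic sojourn times. Third, we determine the worst case of the time-varying game. Each slice retains a fraction $2/(1+\sqrt B)$ of its SS load, and for small shares and large $B$ there are networks in which no slice does appreciably better at any equilibrium. Finally, we show that a change in the normalization of weights restores the equilibria of [1].

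## II. System Model

### A. Slices, Mobility and Modulated Admission

There are $B\ge2$ base stations and $V\ge2$ slices, with shares $s^v>0$ summing to one. Customers of slice $v$ arrive in Poisson streams with rate vector $\boldsymbol\gamma^v\succeq\mathbf 0$, $\boldsymbol\gamma^v\ne\mathbf 0$. They have independent sojourn times, with mean $\mu_b^v\in(0,\infty)$ at station $b$. They move according to a routing matrix $\mathbf Q^v$ of spectral radius less than one. Admitted customers are never dropped. Let $H^v_{be}(u)$ be the probability that a customer admitted at station $e$ is at station $b$ after time $u$.

**Definition 1.** *A policy for slice $v$ is a measurable stationary process $\mathbf x^v(t)$ with $\mathbf 0\preceq\mathbf x^v(t)\preceq\boldsymbol\gamma^v$. An arrival at $b$ at time $t$ is admitted with probability $x_b^v(t)/\gamma_b^v$. Policies of different slices are independent. A policy is **steady** if it is a deterministic constant. A steady policy is **saturated** if $x_b^v<\gamma_b^v$ wherever $\gamma_b^v>0$.*

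A periodic schedule with a uniformly random phase is an example of a policy. Given the policies, the customer counts at time $t$ are independent Poisson variables [6], with means

$$\boldsymbol\rho^v(t)=\int_0^\infty \mathbf H^v(u)\,\mathbf x^v(t-u)\,du. \tag{1}$$

Write $\rho^v=\langle\mathbf 1,\boldsymbol\rho^v\rangle$ and $\tilde{\boldsymbol\rho}^v=\boldsymbol\rho^v/\rho^v$, with $0/0=0$. Inside expectations, omitted time arguments are zero. The *carried load* of slice $v$ is $\mathbb E\rho^v$. Norms are Euclidean.

### B. The Traffic Shaping Game

Performance is measured by the bit transmission delay (BTD), the reciprocal of a customer's rate. As in [1, Sec. V], stations are homogeneous: a slice's mean reciprocal peak rate is the same everywhere, and we normalize it to one. The calculation in [1, Theorem 1] uses only the Poisson law of the counts. So, given the policies, a slice $v$ customer at station $b$ has mean BTD

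$$1+\rho_b^v+\frac{\rho^v+1}{s^v}\sum_{u\ne v}s^u(1-e^{-\rho^u})\tilde\rho_b^u .$$

The game of [1] uses the high load form of this expression, in which $\rho^v+1$ is replaced by $\rho^v$ and the exponentials are dropped. We define our game in the same way. Let the *price vector* seen by slice $v$ be

$$\mathbf p^v=\sum_{u\ne v}s^u\,\mathbb E\tilde{\boldsymbol\rho}^u. \tag{2}$$

Averaging over customers, a mean BTD target $d_v>1$ becomes

$$\mathbb E\big[\rho^v\langle\mathbf p^v,\boldsymbol\rho^v\rangle+s^v\|\boldsymbol\rho^v\|^2\big]\le D_v\,\mathbb E\rho^v,\qquad D_v\triangleq s^v(d_v-1). \tag{3}$$

**Definition 2.** *A best response maximizes $\mathbb E\rho^v$ subject to (3). An **equilibrium** is a profile of best responses. A **steady equilibrium** is an equilibrium of the game in which only steady policies are allowed.*

For steady policies, (3) is Eq. (22) of [1]. Steady equilibria are therefore the equilibria studied there. A sufficiently small steady policy is always feasible, so every best response carries a positive load.

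Under SS the constraint is $\mathbb E\|\boldsymbol\rho^v\|^2\le(s^vd_v-1)\mathbb E\rho^v$. High loads correspond to large $d_v$, where $(s^vd_v-1)/D_v\to1$. Accordingly, let $\rho^{v,SS}$ be the largest carried load subject to $\mathbb E\|\boldsymbol\rho^v\|^2\le D_v\mathbb E\rho^v$. By Jensen's inequality, a steady policy attains it. The *gain* of slice $v$ is

$$G_v\triangleq\mathbb E\rho^v/\rho^{v,SS}.$$

In the saturated steady regime, this is the first factor in Eq. (30) of [1]. Multiplying all $D_v$ and $\boldsymbol\gamma^v$ by a common constant scales the loads and leaves the gains unchanged. Our examples can thus be placed at arbitrarily high loads.

**Theorem 1.** *Suppose that, for every slice and entry station, a customer's total time in the network has unbounded support. Then an equilibrium exists.*

The proof is in Appendix A.

## III. Robustness of Steady Traffic Shaping

### A. Gains under Steady Policies

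We first show that steady traffic shaping cannot hurt all slices at once, whatever their mobility.

**Theorem 2.** *At a steady equilibrium in which all policies are saturated, $\sum_v s^vG_v\ge1$.*

The proof is in Appendix B.

### B. The Incentive to Modulate

The left side of (3) is $\mathbb E[(\boldsymbol\rho^v)^T\mathbf C^v\boldsymbol\rho^v]$, where

$$\mathbf C^v=s^v\mathbf I+\tfrac12\big(\mathbf 1(\mathbf p^v)^T+\mathbf p^v\mathbf 1^T\big).$$

The extreme eigenvalues of this matrix are

$$\lambda_\pm^v=s^v+\tfrac12\big(\langle\mathbf 1,\mathbf p^v\rangle\pm\sqrt B\,\|\mathbf p^v\|\big). \tag{4}$$

The smaller one decides whether modulation can pay. The larger one will bound the loss that a slice can suffer. Let $\hat{\mathbf H}^v(\omega)=\int_0^\infty e^{-i\omega u}\mathbf H^v(u)\,du$.

**Lemma 1.** *Let $\mathbf x$ be a feasible saturated steady policy, and put $\mathbf w=\hat{\mathbf H}^v(\omega)\mathbf x$. If $\mathbf w^*\mathbf C^v\mathbf w<0$ for some $\omega>0$, then a feasible sinusoidal policy carries strictly more load than $\mathbf x$.*

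*Proof.* Consider $(1+a\cos(\omega t+\Theta))\mathbf x$, with $\Theta$ uniform on $[0,2\pi)$ and $a>0$ small. Its carried load equals that of $\mathbf x$. The left side of (3) changes by $\frac{a^2}{2}\mathbf w^*\mathbf C^v\mathbf w<0$. The constraint is now slack, so the policy can be scaled up slightly. □

**Theorem 3.** *Let the other slices use nonzero steady policies, and let $\theta_v$ be the angle between $\mathbf p^v$ and $\mathbf 1$. Let $\mathbf x$ be optimal for slice $v$ among steady policies.*

*(a) The policy $\mathbf x$ is optimal among all policies if*

$$s^v\ge\tan^2(\theta_v/2). \tag{5}$$

*(b) Suppose that $\mathbf x$ is saturated and places positive load on every station. Suppose also that the slice's sojourn times are deterministic and linearly independent over the rationals. If (5) fails, a feasible sinusoidal policy carries strictly more load than $\mathbf x$.*

The proof is in Appendix C.

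The uniform equilibrium of [1, Corollary 4] has $\theta_v=0$, so it survives. A small slice, however, tolerates an angle of only about $2\sqrt{s^v}$. For a sense of scale, Scenario 2 in [1, Table II] has $B=57$ and nearly aligned relative loads of norm $0.32$. Such loads give a threshold of about $0.41$, against shares of $0.25$.

Deterministic sojourn times are not needed for modulation to pay. Consider $m$ roads of two stations each, all leading to one final station. Let all sojourn times be exponential with mean one, and let all slices have large arrival rates at the heads of the roads. Equal use of the roads is a saturated steady equilibrium. With $\zeta=1/(1+i\omega)$ and the total admitted rate normalized to one, $\mathbf w$ has entries $\zeta/m$, $\zeta^2/m$ and $\zeta^3$. Hence

$$\lim_{m\to\infty}\mathbf w^*\mathbf C^v\mathbf w=|\zeta|^6\big(1-(1-s^v)\omega^2/3\big).$$

This is negative for large $\omega$. For any given shares, Lemma 1 therefore gives every slice a profitable deviation once $m$ is large.

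## IV. Carried Load at Equilibrium

### A. Analysis of Gain

**Theorem 4.** *In every network, and against any policies of the other slices, a best response satisfies*

$$G_v\ge\frac1{s^v+(1-s^v)(1+\sqrt B)/2}\ge\frac2{1+\sqrt B}.$$

*Proof.* Let $M\ge1$ be the first denominator. Since $\|\mathbf p^v\|\le\langle\mathbf 1,\mathbf p^v\rangle\le1-s^v$, Eq. (4) gives $\lambda_+^v\le M$. An optimal steady policy for SS, divided by $M$, therefore satisfies (3). □

This bound allows the competitors to put their entire shares on one station. It looks pessimistic when they have the same mobility as slice $v$ and care only about their own loads. Our main result shows that it is asymptotically attained in that situation, by all slices and at all equilibria.

**Theorem 5.** *(a) For every $\eta>0$ there are $s_0>0$ and $B_0$ with the following property. Let $B\ge B_0$, let all shares be at most $s_0$, and let the BTD targets be arbitrary. Then there is a network of $B$ stations, with the same arrival rates and mobility for all slices, such that:*

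1. *the steady equilibrium is unique and saturated, and has $G_v=1$ for all $v$;*
2. *an equilibrium exists, and at every equilibrium*

$$\frac2{1+\sqrt B}\le G_v\le\frac{2+\eta}{\sqrt B}\qquad\text{for all }v.$$

*(b) The same holds with $s_0=1/2$ if $2+\eta$ is replaced by a suitable absolute constant. In particular, it holds for two equal slices.*

The proof is in Appendix D. We describe the mechanism informally here.

Customers pass through a gate and spend one time unit in a random cell. Most then leave, and a few continue to a hub. The hub holds *visitors*, who stay briefly, and *residents*, who stay very long. Under steady admission, a fraction of order $1/\sqrt B$ of each slice's share is spent at the hub.

A slice can help its visitors by leaving gaps in its admissions, so that they reach the hub when the cells are empty. During these gaps almost its whole share is spent at the hub. This raises the hub price for the others, which makes longer gaps worthwhile for them. We show that no low or intermediate price is consistent with best responses.

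The residents gain almost nothing from the gaps, since they remain through many pulses. They do pay the higher price, and meeting the BTD target then forces the carried load down by a factor of order $\sqrt B$.

With many slices, a tenant cannot escape this outcome by observing its competitors. Call a deviation *informed* if it is jointly stationary with the other policies and may depend on them arbitrarily. Its constraint is (3), with the instantaneous price $\sum_{u\ne v}s^u\tilde{\boldsymbol\rho}^u$ inside the expectation.

**Corollary 1.** *The constants and networks in Theorem 5(a) can be chosen, together with a constant $V_0=V_0(\eta)$, so that the following holds. If the shares are equal and $V\ge V_0\ln B$, then no informed deviation from any equilibrium has gain above $(2+\eta)/\sqrt B$.*

The proof is in Appendix E.

### B. Removing the Incentive

The incentive arises because SCPF divides a share by the current population. Under *mean-normalized* SCPF, each customer of slice $v$ instead receives weight $s^v/\mathbb E\rho^v$. A slice then spends its share on average, though not at each instant.

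**Theorem 6.** *Under mean-normalized SCPF, every steady equilibrium of the original game is an equilibrium against all independent stationary policies. Conversely, the mean admission rates at any equilibrium form a steady equilibrium of the original game, with the same carried loads.*

*Proof.* With fixed weights $w_v$, a slice $v$ customer at $b$ has conditional mean BTD $1+\sum_u(w_u/w_v)\rho_b^u$. By independence, the constraint is

$$\mathbb E\rho^v\sum_{u\ne v}s^u\frac{\langle\mathbb E\boldsymbol\rho^u,\mathbb E\boldsymbol\rho^v\rangle}{\mathbb E\rho^u}+s^v\,\mathbb E\|\boldsymbol\rho^v\|^2\le D_v\,\mathbb E\rho^v.$$

For steady policies this is (3). Replacing a policy by its mean changes neither its carried load nor any other slice's constraint. By Jensen's inequality it also preserves feasibility. Both claims follow. □

## V. Conclusions

Restricting admission control to constant probabilities has a large effect on the traffic shaping game. With the restriction, saturated equilibria do at least as well as static slicing on share weighted average. Without it, all slices can be driven to the smallest gain that SCPF permits. An infrastructure provider can prevent this by normalizing weights with mean populations.

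Theorem 5 is a worst case statement about the high load game. Its networks are purpose-built, and the values of $B_0$ in our proof are very large. The constant $2$ is established only for small shares. Corollary 1 concerns unilateral deviations, so it does not exclude better equilibria in which slices coordinate their pulses.

## References

[1] J. Zheng, P. Caballero, G. de Veciana, S. J. Baek and A. Banchs, "Statistical multiplexing and traffic shaping games for network slicing," arXiv:1705.00582, 2017.

[2] P. Caballero, A. Banchs, G. de Veciana and X. Costa-Pérez, "Network slicing games: Enabling customization in multi-tenant networks," arXiv:1612.08446, 2016.

[3] P. Caballero, A. Banchs, G. de Veciana, X. Costa-Pérez and A. Azcorra, "Network slicing for guaranteed rate services: Admission control and resource allocation games," *IEEE Trans. Wireless Commun.*, vol. 17, 2018.

[4] J. Zheng, G. de Veciana and A. Banchs, "Constrained network slicing games: Achieving service guarantees and network efficiency," arXiv:2001.01402, 2020.

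[5] J. Zheng and G. de Veciana, "Elastic multi-resource network slicing: Can protection lead to improved performance?" arXiv:1901.07497, 2019.

[6] W. A. Massey and W. Whitt, "Networks of infinite-server queues with nonstationary Poisson input," *Queueing Systems*, vol. 13, 1993.

[7] E. Altman, K. Avrachenkov, N. Bonneau, M. Debbah, R. El-Azouzi and D. S. Menasché, "Constrained cost-coupled stochastic games with independent state processes," *Oper. Res. Lett.*, vol. 36, 2008.

[8] S. Bittanti, G. Fronza and G. Guardabassi, "Periodic control: A frequency domain approach," *IEEE Trans. Automat. Control*, vol. 18, 1973.

[9] C. N. Likos, A. Lang, M. Watzlawek and H. Löwen, "Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials," *Phys. Rev. E*, vol. 63, 031206, 2001.

[10] A. Sütő, "Superimposed particles in 1D ground states," *J. Phys. A*, vol. 44, 035205, 2011.

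## VI. Appendix

### A. Proof of Theorem 1

Give the paths $\mathbf 0\preceq\mathbf x(\cdot)\preceq\boldsymbol\gamma^v$ the weak-\* topology of $L^\infty$. This space is compact and metrizable, so its shift-invariant probability laws form a compact convex set. These laws represent the policies, since a measurable stationary version is obtained from $\limsup_n n\int_{t-1/n}^t\mathbf x$.

Since $\mathbf H^v$ is integrable, $\boldsymbol\rho^v(0)$ is a bounded continuous function of the path. The objective and both sides of (3) are therefore affine in the law, and jointly continuous in the law and the price. A small positive multiple of $\boldsymbol\gamma^v$ satisfies (3) strictly at all prices. Mixing with its law shows that the feasible set depends continuously on the price. By Berge's maximum theorem, the best responses form a nonempty, convex, compact valued correspondence with closed graph.

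By the support assumption, $\rho^v(0)=0$ only if the path vanishes on $(-\infty,0)$. By stationarity it then almost surely vanishes everywhere. A best response gives no mass to the zero path, because conditioning on the complement would preserve (3) and increase the load.

Thus, under a best response, the bounded function $\tilde{\boldsymbol\rho}^v(0)$ is almost surely continuous and takes values in the probability simplex. Its expectation is affine in the law and continuous at every best response.

Map each profile of simplex vectors to the set of profiles $(\mathbb E\tilde{\boldsymbol\rho}^v)_v$ produced by best responses to the associated prices (2). This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, and hence an equilibrium. □

### B. Proof of Theorem 2

Let $\Gamma^v$ be the compact convex set of relative loads of nonzero steady policies, and let $\mathbf z^v$ be its point of least norm. Then $\rho^{v,SS}\le D_v/\|\mathbf z^v\|^2$.

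Put $\mathbf g=\sum_us^u\tilde{\boldsymbol\rho}^u$. Saturation implies that (3) is tight, so $\rho^v=D_v/\langle\mathbf g,\tilde{\boldsymbol\rho}^v\rangle$. It also implies that $\tilde{\boldsymbol\rho}^v$ minimizes the convex function $\langle\mathbf p^v,\cdot\rangle+s^v\|\cdot\|^2$ on $\Gamma^v$, since otherwise a small step towards the minimizer would allow a larger load. Hence

$$\langle\mathbf g+s^v\tilde{\boldsymbol\rho}^v,\ \mathbf z^v-\tilde{\boldsymbol\rho}^v\rangle\ge0.$$

As $\|\mathbf z^v\|\le\|\tilde{\boldsymbol\rho}^v\|$, we have $\langle\tilde{\boldsymbol\rho}^v,\mathbf z^v-\tilde{\boldsymbol\rho}^v\rangle\le0$. It follows that

$$\langle\mathbf g,\tilde{\boldsymbol\rho}^v\rangle\le\langle\mathbf g,\mathbf z^v\rangle\le\|\mathbf g\|\,\|\mathbf z^v\|.$$

This gives $G_v\ge\|\mathbf z^v\|/\|\mathbf g\|$. Summing the same inequality with weights $s^v$ gives $\|\mathbf g\|\le\sum_vs^v\|\mathbf z^v\|$, which completes the proof. □

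### C. Proof of Theorem 3

Here $\langle\mathbf 1,\mathbf p^v\rangle=1-s^v$ and $\sqrt B\|\mathbf p^v\|=(1-s^v)/\cos\theta_v$. By (4), condition (5) is equivalent to $\lambda_-^v\ge0$. In that case the quadratic form in (3) is convex, so replacing a feasible policy by its mean preserves feasibility and load. This proves (a).

For (b), drop the index $v$ and choose a real vector $\mathbf z$ with $\mathbf z^T\mathbf C\mathbf z<0$. For $\boldsymbol\psi\in\mathbb R^B$, define

$$\mathbf E(\boldsymbol\psi)=\mathrm{diag}(e^{-i\psi_b}),\qquad \mathbf f(\boldsymbol\psi)=(\mathbf I-\mathbf E(\boldsymbol\psi))(\mathbf I-\mathbf Q^T\mathbf E(\boldsymbol\psi))^{-1}\mathbf x.$$

The function $\mathbf f$ is smooth and $2\pi$-periodic in each coordinate.

With deterministic sojourn times, the flow out of $b$ is the flow into $b$ delayed by $\mu_b$. The load at $b$ is the inflow integrated over the last $\mu_b$ time units. Therefore $i\omega\hat{\mathbf H}(\omega)\mathbf x=\mathbf f(\omega\boldsymbol\mu)$.

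The flow vector $\boldsymbol\nu=(\mathbf I-\mathbf Q^T)^{-1}\mathbf x$ is positive, because all loads are. Taking $\psi_b=az_b/\nu_b$ gives $\mathbf f(\boldsymbol\psi)=ia\mathbf z+O(a^2)$ as $a\to0$. Thus $\mathbf f^*\mathbf C\mathbf f<0$ on a nonempty open subset of the torus. By Kronecker's theorem, $\omega\boldsymbol\mu$ lies in this set modulo $2\pi$ for some $\omega>0$. Lemma 1 now applies. □

### D. Proof of Theorem 5

*1) The network.* We use constants $L,\delta,k,\Lambda,s_0$, together with $A\triangleq8ke^{k(L-1)}/\delta$. They are chosen as follows.

| Part | $L$ | $\delta$ | $k$ | $\Lambda$ | $s_0$ |
|---|---|---|---|---|---|
| (a) | $\ge4$, large depending on $\eta$ | $1/L$ | $132L^3$ | $1$ | $1/(4k^2L)$ |
| (b) | $4$ | $1$ | $1$ | $7A$ | $1/2$ |

Put $m=B-2$, $\varepsilon=\delta/\sqrt m$ and $y=\Lambda/\sqrt m$. Take $B_0$ large enough that

$$\varepsilon k+y+1/m\le1,\qquad A/\sqrt m\le s_0.$$

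Let $\varphi(w)=ke^{-kw}$ for $0\le w<L-1$, and $\varphi(w)=0$ otherwise. Its integral $\bar\varphi$ lies in $[1/2,1]$. Three further parameters, $\gamma$, $\sigma\in(0,1/m]$ and $\tau\ge1$, will be chosen in Lemma 2.

The stations are a gate, $m$ cells and a hub. Customers of each slice arrive only at the gate, at rate $\gamma$, and stay there for time $\sigma$. They then spend time $1$ in a uniformly chosen cell. With probability $\pi=\varepsilon k+y/\tau$ they continue to the hub, and otherwise they leave. They leave the hub after a time $T$ satisfying

$$\pi\,\mathbb P(T>w)=\varepsilon\varphi(w)+(y/\tau)e^{-w/\tau}.$$

The two terms correspond to visitors and residents. Theorem 1 guarantees an equilibrium.

*2) A slice's problem.* Fix a slice and drop its index. Describe a nonzero policy by its mean rate $\bar x$ and its *shape* $\xi(t)=x(t-\sigma)/\bar x$, which has mean one. Define

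$$N_0(t)=\int_0^\sigma\xi(t+u)\,du,\qquad W(t)=\int_0^1\xi(t-u)\,du,$$

$$U(t)=\int_0^\infty\varphi(w)\,\xi(t-1-w)\,dw,\qquad Z(t)=\frac1\tau\int_0^\infty e^{-w/\tau}\xi(t-1-w)\,dw.$$

In units of $\bar x$, the load is $N_0$ at the gate, $W/m$ at each cell, and $Y=\varepsilon U+yZ$ at the hub. Let $N=N_0+W+Y$. The means of $Y$ and $N$ satisfy $y\le\bar Y\le y+\varepsilon$ and $1\le\bar N\le2$. The average fraction of the slice's share spent at the hub is

$$h\triangleq\mathbb E[Y/N].$$

Every slice loads the cells equally, so all cells have the same price $p_1$. Let $p_0$ be the gate price and $p$ the hub price. Then $p_0+mp_1+p\le1-s$. Constraint (3) reads $\bar x\,q(\xi)\le D\bar N$, where

$$q(\xi)=\mathbb E\big[N(p_0N_0+p_1W+pY)+s(N_0^2+W^2/m+Y^2)\big].$$

Set

$$c=p_1+s/m,\qquad\alpha=(p+p_1)\varepsilon,\qquad\beta=(p+s)\varepsilon^2,$$

$$\kappa=(p+p_1)y+(p+s)(2\varepsilon\bar\varphi y+y^2).$$

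Note that $s/m\le c\le1/m$, $\beta\le1/m$ and $\kappa\ge py+sy^2$. The part of $q$ that involves only cells and visitors is

$$F(\xi)=c\,\mathbb EW^2+\alpha\,\mathbb E[WU]+\beta\,\mathbb EU^2.$$

Let $r(u)=\mathbb E[\xi(0)\xi(u)]\ge0$. For $u\ge0$, put

$$\chi(u)=\int_{u-1}^u\varphi(w)\,dw,\qquad\Phi(u)=\int_0^\infty\varphi(w)\varphi(w+u)\,dw.$$

Fubini's theorem gives $\mathbb E[WU]=\int_0^L\chi r$ and

$$F(\xi)=2\int_0^LK(u)r(u)\,du,\qquad K(u)=c(1-u)_++\tfrac\alpha2\chi(u)+\beta\Phi(u). \tag{6}$$

Explicitly, $\Phi(u)=\frac k2\big(e^{-ku}-e^{-k(2L-2-u)}\big)_+$. So $\Phi\le k/2$, and $\Phi$ is $k^2$-Lipschitz. Also $\chi(0)=0$, and $K$ vanishes on $[L,\infty)$. Finally, define

$$F_P=P\sum_{j\in\mathbb Z}K(|j|P),$$

which is the limiting value of $F$ for narrow pulses of period $P$.

**Lemma 2.** *Fix $m$, the shares, the targets and $\vartheta>0$. One can choose $\gamma>B\max_vD_v$, $\sigma$ and $\tau$ so that every best response of every slice, at any prices, satisfies*

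$$py-\vartheta\le q(\xi)\le q(1), \tag{7}$$

$$N_0\le\vartheta,\qquad\mathbb E[UZ]\le\mathbb EZ^2+\vartheta, \tag{8}$$

$$F(\xi)+\kappa\operatorname{Var}Z\le F_P+\vartheta\qquad\text{for all }P\in[1,L]. \tag{9}$$

*Proof.* For $R\ge2$, let $\xi_P$ be periodic with period $P$ and uniform phase. Let it equal $R$ on an interval of length $P/R$ in each period, and zero elsewhere. Its function $r$ is a sum of triangular bumps of mass $P$ and half-width $P/R$, centered at the multiples of $P$. The Lipschitz constant of $K$ is bounded independently of the prices. We can therefore fix $R$ so that $F(\xi_P)\le F_P+\vartheta/2$ for all prices and all $P\in[1,L]$.

Set $\gamma=RB\max_v(D_v/s^v)$. Every shape $\xi'$ has $q(\xi')\ge s\bar N^2/B$, so the rate $D\bar N/q(\xi')$ is at most $DB/s$. If $\xi'\le R$, this rate can be used without exceeding $\gamma$. A best response consequently satisfies

$$q(\xi)\le q(\xi')\qquad\text{for every shape }\xi'\le R. \tag{10}$$

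Since $q(1)\le\bar N^2$, a best response also has $\bar x\ge D/2$. Hence $\xi\le R'\triangleq2\gamma/\min_vD_v$. The constant $R'\ge R$ does not depend on $\sigma$ or $\tau$.

Now let $\sigma\to0$ and $\tau\to\infty$. The estimates below are uniform over prices and over shapes bounded by $R'$. First, $N_0\le R'\sigma$. Second,

$$\tau Z'(t)=\xi(t-1)-Z(t)\quad\text{a.e.}, \tag{11}$$

so $Z$ is $(R'/\tau)$-Lipschitz. Multiply (11) by $Z$, integrate over $[0,1]$ and take expectations. Stationarity gives $\mathbb E[\xi(-1)Z(0)]=\mathbb EZ^2$. Thus, for $0\le u\le L$,

$$\big|\mathbb E[\xi(-u)Z(0)]-\mathbb EZ^2\big|=\big|\mathbb E[\xi(-u)(Z(0)-Z(1-u))]\big|\le LR'/\tau.$$

It follows that $\mathbb E[WZ]=\mathbb EZ^2+o(1)$ and $\mathbb E[UZ]=\bar\varphi\,\mathbb EZ^2+o(1)$. This proves (8). Expanding $q$ gives

$$q(\xi)=F(\xi)+\kappa\,\mathbb EZ^2+o(1).$$

As $\mathbb EZ=1$, this and (10) prove (7). For the shape $\xi_P$, the function $\xi_P-1$ has a primitive bounded by $L$, so integration by parts gives $|Z-1|\le2L/\tau$. Applying (10) to $\xi_P$ proves (9). □

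From now on, $\xi$ is the shape of a best response and $\vartheta\le\min\{1/(km),\,y/m\}$.

*3) Two window inequalities.* For $1\le P\le L$, define

$$W_P=\int_0^P\xi(-u)\,du,\qquad T_P(u)=(P-u)_+-P(1-u)_+.$$

Thus $T_P(u)=(P-1)u$ on $[0,1]$, and $T_P(u)=P-u$ on $[1,P]$. We claim that

$$\chi(u)\ge ke^{-k(P-1)}T_P(u)\qquad(u\ge0). \tag{12}$$

For $1\le u\le P$, put $z=P-u$. Then $e^{k(P-1)}\chi(u)\ge e^{kz}-e^{k(z-1)_+}$. If $z\le1$, this is $e^{kz}-1\ge kz$. If $z\ge1$, it is $e^{k(z-1)}(e^k-1)\ge zk$, because $k\ge1$. On $[0,1]$, the function $\chi(u)=1-e^{-ku}$ is concave and $T_P$ is linear, so (12) follows from the endpoints.

Next, $\mathbb EW_P^2=2\int_0^P(P-u)r(u)\,du\ge P^2$. Hence $2\int_0^PT_Pr\ge P^2-P\,\mathbb EW^2$. Combining this with (12) yields

$$\mathbb EW^2\ge P-\frac2k\,e^{k(P-1)}\,\mathbb E[WU]. \tag{13}$$

*4) High prices force pulses.*

**Lemma 3.** *If $\vartheta$ is small enough, then $p\ge A/\sqrt m$ implies $h\ge1-2/L$.*

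*Proof.* On $[0,L]$, consider the function

$$c(1-u)_++\beta\Phi(u)-K(0)(1-u/L).$$

It vanishes at both endpoints, and its Lipschitz constant is at most $c+\beta k^2+K(0)/L\le3k^2/m$. Its absolute value is therefore at most $(3k^2/m)\min\{u,L-u\}\le(3k^2/m)T_L(u)$.

By (12) and the choice of $A$, we have $\frac\alpha2\chi\ge(4k^2/m)T_L$. Hence

$$K(u)\ge K(0)(1-u/L)+T_L(u)/m\qquad\text{on }[0,L].$$

Substitute this in (6), and use (9) with $F_L=LK(0)$. Since $K(0)\ge s/m$, we obtain

$$\frac s{mL}\operatorname{Var}W_L+\frac2m\int_0^LT_Lr+sy^2\operatorname{Var}Z\le\vartheta.$$

Moreover,

$$\mathbb E[W(W_L-W)]=\int_0^L\min\{u,1,L-u\}\,r(u)\,du\le\int_0^LT_Lr.$$

Let $\vartheta\to0$ with $m$ and the shares fixed. Uniformly over the best responses considered, $W_L\to L$, $Z\to1$ and $\min\{W,W_L-W\}\to0$ in mean square. So $W-L\mathbf 1_{\{W>L/2\}}\to0$ in mean square. Since $\mathbb EW=1$, we get $\mathbb P(W>L/2)\to1/L$.

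On the complementary event, $W\to0$ in probability. Also $N_0\le\vartheta$ and $Y/N\ge yZ/(N_0+W+yZ)$. Therefore $\liminf h\ge1-1/L$. □

*5) Low prices are outbid.*

**Lemma 4.** *If $0<p\le A/\sqrt m$, then $h\ge3p$.*

*Proof for part (b).* Jensen's inequality gives

$$q(\xi)\ge p\,\mathbb E[NY]+s(\sigma^2+1/m+\bar Y^2),$$

whereas

$$q(1)=\bar N(p_0\sigma+p_1+p\bar Y)+s(\sigma^2+1/m+\bar Y^2).$$

By (7), $p\,\mathbb E[NY]\le2p\bar Y+4/m$. The Cauchy–Schwarz inequality and $\bar Y\ge y$ now give

$$h\ge\frac{\bar Y^2}{\mathbb E[NY]}\ge\frac{py^2}{2py+4/m}\ge\frac{p\Lambda^2}{2A\Lambda+4}\ge3p.$$

*Proof for part (a).* We compare $\xi$ with pulses whose period depends on the price. Let $J=\mathbb E[WU]$. If $\alpha<4c/k$, take $P=1$. Otherwise take

$$P=\min\Big\{L,\ 1+\frac1k\ln\frac{k\alpha}{4c}\Big\}.$$

In both cases,

$$c\,\mathbb EW^2\ge cP-\frac{\alpha J}2,\qquad\alpha e^{-k(P-1)}\mathbf 1_{\{P<L\}}\le\frac4{km}. \tag{14}$$

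The first inequality follows from $\mathbb EW^2\ge1$ in the first case, and from (13) in the second.

We bound the three contributions to $F_P$.

- The term $c(1-u)_+$ contributes $cP$.
- The intervals $(jP-1,jP)$ are disjoint, so $\sum_{j\ge1}\chi(jP)\le e^{-k(P-1)}\mathbf 1_{\{P<L\}}$. By (14), the term $\frac\alpha2\chi$ contributes at most $4L/(km)$.
- Since $p,s\le s_0$, we have $\beta\le2s_0/m$. The term $\beta\Phi$ contributes at most $\beta(k/2)(2L+P)\le2kL\beta\le1/(km)$.

Thus $F_P\le cP+(4L+1)/(km)$. By (9) and (14),

$$\frac{\alpha J}2+\beta\,\mathbb EU^2+\kappa\operatorname{Var}Z\le\frac{5L}{km}.$$

Expand $N=N_0+W+\varepsilon U+yZ$. Using (8) and $p\varepsilon y\le s_0/m\le1/(km)$, we get

$$p\varepsilon\,\mathbb E[UN]\le\alpha J+\beta\,\mathbb EU^2+\kappa\operatorname{Var}Z+p\varepsilon y+2\vartheta\le\frac{11L}{km}.$$

By the Cauchy–Schwarz inequality,

$$h\ge\varepsilon\,\mathbb E[U/N]\ge\frac{\varepsilon\bar\varphi^2}{\mathbb E[UN]}\ge\frac{p\,\delta^2k}{44L}=3p.\qquad\square$$

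*6) The equilibria.* Fix $\vartheta$ small enough for Lemma 3 to hold for all slices, and choose $\gamma,\sigma,\tau$ by Lemma 2.

All nonzero steady policies have the same relative load vector. At a steady equilibrium, (3) therefore coincides with the SS constraint. The optimal rate is unique and at most $BD_v<\gamma$, and the carried load is

$$\rho^{v,SS}=\frac{D_v\bar N^2}{\sigma^2+1/m+\bar Y^2}.$$

This proves the first assertion.

Now take any equilibrium. Every slice carries a positive load, so every $h^v$ is positive. Let $h_{\min}=\min_vh^v$. The hub price seen by slice $v$ satisfies

$$p^v=\sum_{u\ne v}s^uh^u\ge(1-s_0)h_{\min}\ge h_{\min}/2.$$

A slice attaining $h_{\min}$ thus cannot have $h^v\ge3p^v$. By Lemma 4 its hub price exceeds $A/\sqrt m$, and Lemma 3 gives $h_{\min}\ge1-2/L$. Every slice therefore faces

$$p^v\ge(1-s_0)(1-2/L). \tag{15}$$

A slice with shape $\xi$ carries at most $D_v\bar N^2/q(\xi)$, so

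$$G_v\le\frac{\sigma^2+1/m+\bar Y^2}{q(\xi)}\le\frac{1+1/m+(\Lambda+\delta)^2}{m\,q(\xi)}. \tag{16}$$

By (7), (15) and $\vartheta\le y/m$,

$$G_v\le\frac{1+1/m+(\Lambda+\delta)^2}{\Lambda\big[(1-s_0)(1-2/L)-1/m\big]}\cdot\frac1{\sqrt m}.$$

In part (b), the first factor is bounded by an absolute constant for large $m$. In part (a), it is arbitrarily close to $2$ when first $L$ and then $B_0$ are taken large. Since $m=B-2$, both upper bounds follow. The lower bound is Theorem 4. □

### E. Proof of Corollary 1

Use the network of part (a), with $\tau\ge mR'$, and set $V_0=L^2$. A deviation with $\bar x<D/2$ carries less than the equilibrium policy. We may therefore assume $\xi\le R'$. Bound (16) remains valid when $q$ is computed with instantaneous prices.

Let $\hat p$ be the instantaneous hub price. Its mean $p$ satisfies (15), and

$$q\ge y\,\mathbb E[\hat pWZ]+\frac{\mathbb EW^2}{mV}.$$

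If $q>y$, then (16) already gives the claim. Otherwise $\mathbb EW^2\le V\sqrt m$.

The price $\hat p$ is a sum of $V-1$ independent variables in $[0,1/V]$. By Hoeffding's inequality, the event $\mathcal E=\{\hat p<p-1/L\}$ has probability at most $e^{-2V/L^2}$. Since $Ve^{-V/L^2}\le L^2$ and $e^{-V/L^2}\le1/B$,

$$\mathbb E[W\mathbf 1_{\mathcal E}]\le\big(V\sqrt m\,e^{-2V/L^2}\big)^{1/2}\le Lm^{-1/4}.$$

Let $f(z)=\min\{z,2\}$. Multiplying (11) by $f(Z)$ and using stationarity gives

$$\mathbb E[\xi(-1)f(Z(0))]=\mathbb E[Zf(Z)]\ge\mathbb E[2Z-1]=1.$$

The Lipschitz bound on $Z$ then gives $\mathbb E[Wf(Z)]\ge1-R'/\tau\ge1-1/m$. Consequently,

$$q\ge y\,(p-1/L)\,\mathbb E[Wf(Z)\mathbf 1_{\mathcal E^c}]\ge y\,(p-1/L)\big(1-1/m-2Lm^{-1/4}\big).$$

The factor multiplying $y=1/\sqrt m$ is arbitrarily close to one when first $L$ and then $B_0$ are taken large. Substitution in (16) completes the proof. □
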